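# Incentivizing Evaluation with Almost No Ground Truth: Peer-Prediction Helps Once There Are Three Grades

Claude

*Autonomous unpublished manuscript*

## Abstract

A designer who collects evaluations can motivate effort by comparing reports with one another (peer-prediction) or with costly trusted reports (spot checks). Gao, Wright and Leyton-Brown studied agents who can coordinate on cheap signals. They gave a sufficient condition under which peer-prediction cannot lower the spot check probability needed to make truthful effort the Pareto-dominant equilibrium. We drop the condition and determine the optimal probability over all peer-prediction rewards. When each agent reports one grade and cheap signals are unrelated to quality, the answer is a dichotomy. With two possible grades, their bound holds for every mechanism. With three or more, an arbitrarily small probability suffices, using the same spot check, bounded rewards, and as few as three identically treated agents. If agents also report beliefs, this is possible for any number of grades without knowing the signal distribution. If spot checks may also score a self-assessment, it remains possible when the cheap signals are unknown and informative.

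## 1 Introduction

Large courses, review sites and labeling platforms rely on people to judge objects that the operator has no time to judge. Our running example is peer grading. Reading an essay carefully is costly, so students need a reason to do it. An instructor can *spot check* a grade against that of a teaching assistant, but the assistant's time is scarce.

Peer-prediction instead compares students with one another [Prelec, 2004; Miller et al., 2005]. It can make careful, honest grading an equilibrium, and some mechanisms make it the equilibrium that every student likes best [Dasgupta and Ghosh, 2013; Shnayder et al., 2016]. That guarantee is lost when students can coordinate on a cheap signal, such as an essay's length or a language model's opinion of it.

It is natural to combine the two tools [Jurca and Faltings, 2005]. Gao et al. [2016, 2019] asked whether doing so saves ground truth. Let $p_{\rm ds}$ be the probability at which spot checks alone make truthful effort a dominant strategy. Their main theorem says that a combined mechanism needs probability at least $p_{\rm ds}$ to make truthful effort Pareto dominant, provided that its peer-prediction part has a sufficiently attractive no-effort equilibrium. They checked this proviso for the detail-free mechanisms known to them. This leaves open whether the bound reflects a weakness of those mechanisms or a limit on all mechanisms.

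We answer this question by fixing the spot check and optimizing over the peer-prediction reward. Suppose that each agent reports one grade, and that the guarantee must hold for all cheap signals unrelated to quality. With two grades, the optimal probability is exactly $p_{\rm ds}$, with no proviso. With three or more grades, its infimum is zero, for every signal distribution under which spot checking works at all. The rewards stay within a constant multiple of the cost of effort as the probability vanishes.

The reason is that a spot check need not pay for effort. It only has to settle a choice between two grades that otherwise earn the student the same amount, and a very rare check can do that. We arrange that only a student who has done the work ever chooses one of these two grades, and we reward her *peers* when she does. A third grade is used to pay for her effort. No-effort equilibria survive, but everybody earns less in them.

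This construction uses the signal distribution. We also give two mechanisms that do not. The first uses the same signal and belief reports as Gao et al. The second asks for one more number and tolerates cheap signals that carry real information about quality. It works at every spot check probability in $(0,1/2]$, in every environment in which certain checking would induce truthful effort.

## 2 Spot-Checking Mechanisms

There are $n\ge3$ risk-neutral agents and one object, whose latent quality $q$ takes finitely many values. The set $Q$ of grades has size $d\ge2$. Agent $i$ sees a free, finitely valued *low-quality signal* $\ell_i$. She then either *shirks*, or *works*, paying $c>0$ to see a *high-quality signal* $s_i\in Q$. The designer can obtain a *trusted report* $t\in Q$.

Conditional on $q$, the variables $s_1,\dots,s_n,t$ and the vector $\ell=(\ell_1,\dots,\ell_n)$ are independent, and the $s_i$ are identically distributed. The agents know the joint distribution. We write $\pi(s)=\Pr[s_i=s]$ and assume $\pi(s)>0$ for all $s$. The coordinates of $\ell$ may be correlated in any way. We call $\ell$ *irrelevant* if it is independent of $q$.

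**Definition 1 (spot-checking mechanism).** In a mechanism $(p,y,z)$, each agent submits a grade $r_i\in Q$ and possibly a belief report $b_i$. With probability $p$, independently of everything else, she is paid the *spot check reward* $y(r_i,t)\in[0,1]$. Otherwise she is paid the *unchecked reward* $z_i(r,b)$. The mechanism is *minimal* if it has no belief reports, *anonymous* if it treats agents symmetrically, and *peer-insensitive* if $z$ is constant.

The *truthful strategy* always works, reports $r_i=s_i$, and states any requested belief about high-quality signals or trusted reports honestly. Equilibrium means Bayes–Nash equilibrium, possibly mixed and asymmetric. We say that $z$ is *truthful by itself* if the truthful profile is an equilibrium when $p=0$ and $c=0$. Like Gao et al., we assume throughout that certain checking is effective.

**Assumption 1.** An agent who is paid $y(r_i,t)$ with certainty strictly prefers to work after every realization of $\ell_i$. She also strictly prefers to report $s_i$ after every realization of $(\ell_i,s_i)$.

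Let $Y(r\mid s)=\mathbb E[y(r,t)\mid s_i=s]$ and $\bar Y(r)=\mathbb E[y(r,t)]$. For irrelevant $\ell$, the assumption says that
$$Y(s\mid s)>Y(r\mid s)\quad(r\ne s),\qquad \Delta:=\mathbb E[y(s_i,t)]-\max_r\bar Y(r)>c.\tag{1}$$
The truthful strategy is then dominant in the peer-insensitive mechanism exactly when $p\ge p_{\rm ds}:=c/\Delta$.

We call $y$ *centered* if $\bar Y$ is constant. The spot check reward of Gao et al. equals $\mathbf 1[r=t]-\Pr[t=r]$ in expectation, so it is centered. It fits Definition 1 after a change of units.

**Definition 2 (robustness).** The truthful profile is *Pareto dominant* if it is an equilibrium and gives every agent at least as much utility as every other equilibrium. A mechanism is *robust* if this holds for every irrelevant $\ell$. Given $y$, let $p^*$ be the infimum of those $p$ for which some minimal mechanism $(p,y,z)$ is robust.

Gao et al. let a strategy use only one of the two signals, whereas we allow both. Theorems 1–4 hold under either convention, because the deviations in their proofs never take an agent out of the narrower class. We consider mechanisms that score one object at a time.

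Earlier approaches to saving ground truth fall into four groups.

**Uniform Spot Checks.** Theorem 3 of Gao et al. [2016] concerns the profile in which everyone uses the no-effort strategy that does best on spot checks. If, at $p=c=0$, this profile is an equilibrium that Pareto dominates truthful reporting, then Pareto dominance of truthful reporting requires $p\ge p_{\rm ds}$. This is the result that we improve.

**Report-Sensitive Spot Checks.** For two grades, Zarkoob et al. [2019] found the optimal dominant-strategy mechanism that rewards agreement with the trusted report and lets the check probability depend on the reports. Its probabilities remain proportional to the ratio of cost to reward.

**Hierarchies.** De Alfaro et al. [2016], Goel and Faltings [2019] and Ichihashi et al. [2026] compare a few agents with ground truth and use their reports to discipline the others. They obtain stronger solution concepts than ours by concentrating ground truth on those few. Here all agents are checked with the same probability, and the expected *total* number of trusted reports can be arbitrarily close to zero.

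**Observable Cheap Signals.** Kong and Schoenebeck [2018] elicit cheap signals along with expensive ones, using a hierarchy of information. Yu and Zhang [2026] let the designer sample the cheap signals and penalize reports that resemble them. Our designer neither observes the cheap signals nor knows their distribution.

## 3 Impossibility of Saving Spot Checks with Two Grades

We begin with the lower bounds. The first lemma is essentially the argument behind Theorem 3 of Gao et al., stated for an arbitrary no-effort profile.

**Lemma 1.** *Let $y$ be centered, $\ell$ irrelevant, and $p<p_{\rm ds}$. Suppose that all agents shirk, and that none can raise her expected unchecked reward by using another shirking strategy. Then this profile is an equilibrium. An agent whose expected unchecked reward is at least as large as in the truthful profile has strictly greater utility than in the truthful profile.*

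*Proof.* Given $\ell_i$, the other agents' reports are independent of $s_i$. Working therefore cannot raise agent $i$'s expected unchecked reward. The rest of her utility is $p\bar Y$ if she shirks, whatever she reports. If she works, it is at most $p(\bar Y+\Delta)-c<p\bar Y$. Both claims follow. ∎

For a minimal mechanism, Nash's theorem applied to $z$ always supplies such a profile. Thus truthful reporting cannot be the *unique* equilibrium below $p_{\rm ds}$, and the question is whether it can be the best one.

The *copy signal* is an irrelevant $\ell$ with the same joint distribution as $(s_1,\dots,s_n)$. It is implicit in Theorem 2 of Gao et al., and part (a) below combines it with Lemma 1. Part (b) shows that with two grades no hypothesis on $z$ is needed.

**Theorem 1.** *Let $y$ be centered and $p<p_{\rm ds}$. Suppose that (a) $z$ is truthful by itself, or (b) $d=2$ and the mechanism is minimal. Under the copy signal, if the truthful profile is an equilibrium, then every agent strictly prefers an equilibrium in which nobody works. In particular, the mechanism is not robust.*

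*Proof.* (a) Let each agent shirk and submit the reports that she would truthfully submit if her high-quality signal were $\ell_i$. The signals used and the reports made have the same joint distribution as in the truthful profile. Hence the expected unchecked rewards are the same, and no change of reports raises them. Apply Lemma 1.

(b) Let $Q=\{0,1\}$. For $x\in Q$ put
$$D_x=\mathbb E\big[\mathbf 1[s_i=x]\,\big(z_i(x,s_{-i})-z_i(1-x,s_{-i})\big)\big].\tag{2}$$
Against truthful peers, shirking and always reporting $1-x$ changes agent $i$'s utility by $c-p\Delta-(1-p)D_x$. If the truthful profile is an equilibrium, this is at most zero. Since $c>p\Delta$, we get $D_0>0$ and $D_1>0$ for every agent. So $z$ is truthful by itself, and (a) applies. ∎

With two grades, the need for a substantial amount of ground truth does not depend on how spot checks are organized.

**Theorem 2.** *Let $d=2$ and $\kappa=\min_{x,q}\Pr[s_i=x\mid q]$. Consider a minimal mechanism in which the check probability $p(r)$ and the spot check rewards $y_i(r,t)\in[0,1]$ may depend on the whole profile of grades. If it is robust, then $\mathbb E[p(s_1,\dots,s_n)]\ge\kappa c$.*

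*Proof.* See Appendix A.

## 4 When Do Rare Spot Checks Suffice?

With two grades, a mechanism that deters both constant reports deters every lie, so shirkers can safely imitate truthful play. With three grades, a mechanism can deter every constant report and still leave one lie slightly profitable. Rare spot checks then keep workers from telling that lie, but they do not stop shirkers.

In this section $d\ge3$ and $\ell$ is irrelevant. The reward $y$ need not be centered. Our unchecked reward consists of a bet, a fee and a bonus.

The bet pays for effort, in the manner of Crémer and McLean [1988] and Miller et al. [2005]. Call a grade $x$ *exposed* if there is a function $w:Q\to\mathbb R$ such that, for $k\ne i$, the expectation $\mathbb E[w(s_k)\mid s_i=s]$ is positive at $s=x$ and negative at every other $s$.

**Lemma 2.** *The posteriors $\Pr[s_k=\cdot\mid s_i=s]$, $s\in Q$, are distinct. Consequently, an exposed grade exists.*

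*Proof.* See Appendix B.

Let $e$ minimize $\pi$ among the exposed grades, let $w$ expose it, and put $A=Q\setminus\{e\}$. An agent takes the bet by reporting $e$. Her choice among the grades in $A$ will be governed only by the spot check and a fee $f:Q\to\mathbb R$. Write
$$V(r\mid s)=Y(r\mid s)-f(r),\qquad \bar V(r)=\bar Y(r)-f(r).$$
We choose the fee so that one grade $a$ is attractive only to an agent who has actually seen the signal $a$.

**Lemma 3.** *There are a fee $f$ and distinct grades $a,e'\in A$ such that:*

1. *for each $s\in A$, the unique maximizer of $V(\cdot\mid s)$ on $A$ is $s$;*
2. *the unique maximizer of $V(\cdot\mid e)$ on $A$ is $e'$;*
3. *$a$ does not maximize $\bar V$ on $A$.*

*Proof.* See Appendix C.

Define $z_i$ as the average, over all ordered pairs $(k,k')$ of distinct agents other than $i$, of
$$\frac1{1-p}\Big(K\,\mathbf 1[r_i=e]\,w(r_k)\;-\;p\,f(r_i)\;+\;L\,h(r_k,r_{k'})\Big).\tag{3}$$
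The constants $K,L$ and the bonus $h$ are chosen below. The bonus has no effect on best responses and serves only to rank equilibria. Kong et al. [2016] also used payments that depend only on other agents' reports for this purpose. Settling a report by an arbitrarily small incentive, and then relying on that report elsewhere, is familiar from implementation theory [Abreu and Matsushima, 1992; Kartik et al., 2014].

A *plan* is what an agent does after seeing $\ell_i$. A working plan is a map $g:Q\to Q$ and costs $c$. A shirking plan is a constant map and costs nothing. Let $\mathcal G$ consist of

- the shirking plans that report a grade other than $a$, and
- the working plans with $g(s)\in\{s,e\}$ for all $s\in A$, with $g(e)\in\{e,e'\}$, and with $g(s)=e$ for at least one $s$.

Let $R=\max_{r,s}V(r\mid s)-\min_{r,s}V(r\mid s)$ and $p_0=\min\{1/2,\,c/R\}$.

**Lemma 4.** *If $0<p<p_0$, then for any $K$, $L$ and $h$, every plan outside $\mathcal G$ is strictly dominated.*

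*Proof.* See Appendix D.

It remains to find a bonus that favors the truthful plan $\tau$ within $\mathcal G$. This is possible with one exception. Let $\sigma$ be the working plan that swaps $e$ and $e'$ and fixes all other grades. Call the environment *swap-symmetric* if $(\sigma(s_1),\sigma(s_2))$ has the same distribution as $(s_1,s_2)$. Write $H(g,g')=\mathbb E[h(g(s_1),g'(s_2))]$.

**Lemma 5.** *There is a function $h:Q^2\to\mathbb R$ such that $H(g,g')\le H(\tau,\tau)$ for all $g,g'\in\mathcal G$. Equality requires either that $g=\tau$, or that $g=\sigma$ and the environment is swap-symmetric.*

*Proof.* See Appendix E.

In the exceptional case, swapping gains nothing from the bet and loses on the spot check. This gives our main result.

**Theorem 3 (three grades suffice).** *Let $d\ge3$. For every $0<p<p_0$ there is a robust, minimal, anonymous mechanism $(p,y,z)$. Under any irrelevant $\ell$, every equilibrium with a positive probability of non-truthful play is strictly worse for every agent than the truthful equilibrium. Moreover, $|z_i|\le Cc$, where $C$ depends only on $y$ and the distribution of $(q,s_1,t)$.*

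*Proof.* See Appendix F.

**Corollary 1 (the optimal spot check probability).** *For every centered $y$,*
$$p^*=\begin{cases}p_{\rm ds}&\text{if }d=2,\\[2pt]0&\text{if }d\ge3.\end{cases}$$
*The infimum is attained in the first case and not in the second.*

*Proof.* The peer-insensitive mechanism is robust at $p_{\rm ds}$, so Theorems 1(b) and 3 give the values. If the truthful profile is an equilibrium at $p=0$, then $z$ is truthful by itself, and Theorem 1(a) rules out robustness. ∎

The bound on rewards in Theorem 3 matters. If rewards ignore peers and lie in an interval of length $B$, a shirker who draws her grade from $\pi$ loses at most $pB$. Such a mechanism therefore needs $p\ge c/B$, and no fixed rescaling of $y$ can match the theorem.

For an example, let $q$ be uniform on $\{1,2,3\}$, let $s_i=t=q$, and let $y(r,t)=\mathbf 1[r=t]$ and $c<2/3$. Then $p_{\rm ds}=3c/2$. The conclusions of Lemmas 3 and 5 hold with $a=1$, $e'=2$, $e=3$ and the following instance of the bracket in (3):
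$$6c\,\mathbf 1[r_i=3]\big(2\cdot\mathbf 1[r_k=3]-1\big)-\tfrac p2\,\mathbf 1[r_i=1]+42c\,\big(3\cdot\mathbf 1[r_k=1]+\mathbf 1[r_k=2]\big).$$
This mechanism is robust for every $0<p<2c/3$.

## 5 Universal Mechanisms and Informative Low-Quality Signals

Gao et al. call a mechanism *universal* if it is defined for all $n\ge3$ and does not use the signal distribution. We now give two such mechanisms. To set their scale, the designer needs only a positive lower bound on $c$.

Both ask for a prediction $b_i$, a distribution over a peer's grade, as in Prelec [2004]. Both score it by squared distance to the point mass $\delta_{r_k}$, where $k$ is a uniformly random peer. The next lemma shows that a signal worth buying to face a spot check is also useful for predicting a peer. So we need no separate assumption on the correlation among agents.

**Lemma 6.** *Let $\ell$ be arbitrary, subject to Assumption 1. Conditional on any realization of $\ell_i$, observing $s_i$ lowers the least achievable value of $\mathbb E\|b_i-\delta_{s_k}\|^2$ by at least $16c^4/d^2$.*

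*Proof.* See Appendix G.

The first mechanism leaves the spot check unchanged. It nudges shirkers toward a default grade and pays nothing for predicting that grade. Pei and Strulovici [2025] use a low-paying default message in a related way. Fix any $o\in Q$ and set
$$z_i=K\big(\|\delta_o-\delta_{r_k}\|^2-\|b_i-\delta_{r_k}\|^2\big)+p^2\,\mathbf 1[r_i=o].\tag{4}$$

**Theorem 4.** *Let $d\ge2$, let $y$ be centered, and let $K\ge d^2/(8c^3)$. Put $\eta=\min_{r\ne s}\big(Y(s\mid s)-Y(r\mid s)\big)$, which is positive. The universal, anonymous mechanism (4) is robust whenever $0<p<\min\{1/2,\eta\}$.*

*Proof.* See Appendix H.

Thus the hypothesis of Theorem 3 of Gao et al. cannot be dropped even for universal mechanisms that use their reports and their spot check reward.

When low-quality signals are informative, shirkers may prefer them to the default grade. We therefore extend Definition 1 slightly. Each agent also submits a *self-assessment* $\theta_i\in[0,1]$, whose honest value is her expectation of $y(r_i,t)$. For any fixed $\varepsilon>0$, the checked and unchecked rewards are
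$$y(r_i,t)+\varepsilon\big(2\theta_i\,y(r_i,t)-\theta_i^2\big)\qquad\text{and}\qquad z_i=L\,\theta_k-K\,\|b_i-\delta_{r_k}\|^2.\tag{5}$$
The checked reward is within $\varepsilon$ of $y$. It is an instance of the known method for eliciting an optimal report together with its expected score [Frongillo and Kash, 2021].

A self-assessment affects its author's reward only through the spot check, so it is honest in every equilibrium, however rare checks are. It gives the designer an unbiased estimate of the outcome of a check that she does not perform. She pays this estimate to the agent's peers.

**Theorem 5 (arbitrary low-quality signals).** *Let $d\ge2$, $K\ge d^2/(8c^3)$ and $L\ge2K/c$. In the universal, anonymous mechanism (5), the truthful profile is Pareto dominant for every $p\in(0,1/2]$ and every signal distribution satisfying Assumption 1. The low-quality signals need not be irrelevant, and $y$ need not be centered.*

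*Proof.* See Appendix I.

The rewards in (5) do not depend on $p$, on $n$, or on the environment. With the smallest permitted $K$ and $L$, the unchecked rewards are $O(d^2/c^4)$.

## 6 Conclusions and Future Work

We determined how often reports must be checked for truthful effort to be the agents' best equilibrium despite cheap signals. For minimal mechanisms with two grades, peer-prediction saves nothing. With a third grade or a belief report, an arbitrarily small check probability is enough. A self-assessment extends this guarantee to unknown, informative cheap signals.

These guarantees concern exact equilibria, and some of the incentives behind them are of order $p$. They do not protect against agents who accept small losses to help one another. It would be useful to know the optimal check probability when Pareto dominance must also hold over approximate equilibria. Two other questions remain open: whether the reward range in Theorem 5 is necessary, and whether informative cheap signals can be handled with no change at all to the spot check.

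## A Proof of Theorem 2

Let $Q=\{0,1\}$ and $\bar p=\mathbb E[p(s_1,\dots,s_n)]$. Suppose that the truthful profile is an equilibrium and that $\bar p<\kappa c$. Put $Z_i(r)=(1-p(r))z_i(r)$, and define $D_x$ by (2) with $Z_i$ in place of $z_i$.

Shirking and always reporting $1-x$ saves $c$. It changes the agent's report only when $s_i=x$, and then it forfeits at most $p(x,s_{-i})$ in expected spot check reward. Hence
$$D_x\ge c-\mathbb E\big[\mathbf 1[s_i=x]\,p(x,s_{-i})\big].$$
Given $s_{-i}$, each value of $s_i$ has probability at least $\kappa$. So $\mathbb E[p(0,s_{-i})+p(1,s_{-i})]\le\bar p/\kappa<c$, and therefore
$$D_x>\mathbb E\big[\mathbf 1[s_i=x]\,p(1-x,s_{-i})\big].\tag{6}$$

Now take the copy signal, and let everyone shirk and report it. Consider any deviation by agent $i$, and let $\rho_x$ be the probability that it reports $1-x$ given $\ell_i=x$. Given $\ell_i$, her report is independent of $\ell_{-i}$, even if she works. Since spot check rewards lie in $[0,1]$, her gain is at most
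$$\sum_x\rho_x\Big(\mathbb E\big[\mathbf 1[\ell_i=x]\,p(1-x,\ell_{-i})\big]-D_x\Big).$$
By (6) this is at most zero, so the profile is an equilibrium. It gives agent $i$ at least $\mathbb E[Z_i(s_1,\dots,s_n)]$. The truthful profile gives her at most this amount plus $\bar p-c<0$. Thus the mechanism is not robust. ∎

## B Proof of Lemma 2

Fix $s\ne s'$ and let $\phi(x)=\mathbf 1[x=s]/\pi(s)-\mathbf 1[x=s']/\pi(s')$. For any random variable $X$,
$$\mathbb E[\phi(s_i)X]=\mathbb E[X\mid s_i=s]-\mathbb E[X\mid s_i=s'].$$
Suppose that the two posteriors coincide, and take $X=\phi(s_k)$. The signals are conditionally i.i.d., so
$$0=\mathbb E[\phi(s_i)\phi(s_k)]=\mathbb E\big[\mathbb E[\phi(s_i)\mid q]^2\big].$$
Thus $\mathbb E[\phi(s_i)\mid q]=0$. Taking $X=y(r,t)$ and using conditional independence now gives $Y(r\mid s)=Y(r\mid s')$ for all $r$. This contradicts (1).

The posteriors are therefore distinct. Any vertex of their convex hull is strictly separated from the other posteriors by an affine function. Every affine function of a distribution on $Q$ is the expectation of some $w$. ∎

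## C Proof of Lemma 3

Suppose first that $|A|\ge3$. By (1), property 1 holds for all $f$ in a neighborhood of zero. Choose $f$ in this neighborhood, avoiding finitely many hyperplanes, so that $V(\cdot\mid e)$ and $\bar V$ each have a unique maximizer on $A$. Let $e'$ be the first maximizer, and let $a\in A$ differ from both.

Now suppose that $A=\{u,v\}$, and let $D(s)=Y(u\mid s)-Y(v\mid s)$. Since $D(u)>0>D(v)$, we have $D(e)<D(u)$ or $D(e)>D(v)$. Exchanging the names of $u$ and $v$ negates $D$, so we may assume the former. Then $u$ is the unique maximizer of $D$ on $Q=\{u,v,e\}$, and so $\mathbb E[D(s_i)]<D(u)$. Set $f(v)=f(e)=0$ and choose $f(u)$ with
$$\max\{D(v),\,D(e),\,\mathbb E[D(s_i)]\}<f(u)<D(u).$$
All three properties hold with $a=u$ and $e'=v$. ∎

## D Proof of Lemma 4

Fix any plans for the other agents. If agent $i$ replaces one grade in $A$ by another, her bet and her bonus are unchanged. Her utility changes only through the term $p\,\mathbb E[V(r_i\mid s_i)]$. A plan outside $\mathcal G$ falls into at least one of three cases.

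- It shirks and reports $a$. By property 3 of Lemma 3, shirking and reporting a maximizer of $\bar V$ on $A$ is strictly better.
- It works and, at some signal $s$, reports a grade in $A$ other than the maximizer of $V(\cdot\mid s)$ on $A$. That maximizer is $s$ if $s\in A$, and $e'$ if $s=e$. Switching to it is strictly better.
- It works and never reports $e$. Shirking and reporting $e'$ leaves the bet and the bonus unchanged, saves $c$, and loses at most $pR<c$.

In each case the better plan does not depend on the other agents' plans. ∎

## E Proof of Lemma 5

Define
$$h_0(r)=\mathbf 1[r=a]/\pi(a)+\mathbf 1[r\notin\{e,e'\}],\qquad H_0(g)=\mathbb E[h_0(g(s_1))].$$
Since $a\notin\{e,e'\}$, we have $H_0(\tau)>1$. Every shirking plan in $\mathcal G$ has $H_0\le1$. A working plan in $\mathcal G$ has $g(s)\in\{s,e,e'\}$, so $h_0(g(s))\le h_0(s)$ for every $s$. Equality holds for all $s$ exactly when $g$ fixes every grade outside $\{e,e'\}$.

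There are four plans of that kind, one for each map from $\{e,e'\}$ to itself. The one sending both grades to $e'$ never reports $e$, so it is not in $\mathcal G$. Hence the maximizers of $H_0$ on $\mathcal G$ are $\tau$, $\sigma$, and the plan $\mu$ that sends both grades to $e$.

We take
$$h(r,r')=M\big(h_0(r)+h_0(r')\big)+h_1(r,r').$$
Because $\mathcal G$ is finite, for any $h_1$ we can choose $M$ so large that $H(g,g')<H(\tau,\tau)$ unless $g,g'\in\{\tau,\sigma,\mu\}$. It remains to choose $h_1$ for these nine pairs. Let $H_1$ denote its expectation, and write $P(x\mid s)=\Pr[s_2=x\mid s_1=s]$.

*Case 1: $P(x\mid e)\ne P(x\mid e')$ for some $x\notin\{e,e'\}$.* Choose an affine function $\psi(r')$ of $\mathbf 1[r'=x]$ such that
$$\mathbb E[\psi(s_2)\mid s_1=e']=1,\qquad \mathbb E[\psi(s_2)\mid s_1=e]=-1.$$
Put $h_1(r,r')=\mathbf 1[r=e']\,\psi(r')$. Each $g'\in\{\tau,\sigma,\mu\}$ satisfies $\psi\circ g'=\psi$. Hence
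$$H_1(\tau,g')=\pi(e'),\qquad H_1(\mu,g')=0,\qquad H_1(\sigma,g')=-\pi(e),$$
which proves the lemma in this case.

*Case 2: $P(x\mid e)=P(x\mid e')$ for all $x\notin\{e,e'\}$.* We first show that $e'$ is exposed. Let $\phi(x)=\mathbf 1[x=e']/\pi(e')-\mathbf 1[x=e]/\pi(e)$. By Bayes' rule and exchangeability,
$$\Phi(s):=\mathbb E[\phi(s_2)\mid s_1=s]=\frac{P(s\mid e')-P(s\mid e)}{\pi(s)}.$$
This function vanishes outside $\{e,e'\}$ and has mean zero under $\pi$. By Lemma 2 it is not identically zero. So $\Phi(e)$ and $\Phi(e')$ are nonzero and of opposite signs, and $\phi/\Phi(e')-1/2$ exposes $e'$. The choice of $e$ now gives $\pi(e)\le\pi(e')$.

Put $h_1(r,r')=\mathbf 1[r=e']$. Then
$$H_1(\tau,g')=\pi(e'),\qquad H_1(\mu,g')=0,\qquad H_1(\sigma,g')=\pi(e).$$
This proves the inequality, and equality with $g\ne\tau$ requires $g=\sigma$ and $\pi(e)=\pi(e')$.

Suppose that $\pi(e)=\pi(e')$, and consider the symmetric matrix of joint probabilities of $(s_1,s_2)$. Rows $e$ and $e'$ agree outside columns $e$ and $e'$, and they have equal sums. The entries $(e,e')$ and $(e',e)$ are equal, so the entries $(e,e)$ and $(e',e')$ are equal too. Thus the environment is swap-symmetric. ∎

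## F Proof of Theorem 3

Let $W(s)=\mathbb E[w(s_k)\mid s_i=s]$ and $m=\min_s\pi(s)|W(s)|>0$. Take $h$ from Lemma 5, and let $\gamma$ be the least positive value of $H(\tau,\tau)-H(g,g')$ over $g,g'\in\mathcal G$. Use (3) with
$$K=\frac{2c}{m},\qquad L=\frac{2c+2K\|w\|_\infty}{\gamma}.$$
The mechanism is minimal and anonymous. The objects $w,f,h,m,\gamma,R$ depend only on $y$ and the distribution of $(q,s_1,t)$. Since $p<c/R$ and $1-p>1/2$, the bound $|z_i|\le Cc$ follows.

Let $c(g)\in\{0,c\}$ be the cost of plan $g$, and define
$$v(g)=p\,\mathbb E[V(g(s_i)\mid s_i)]-c(g),\qquad B(g,g')=\mathbb E\big[\mathbf 1[g(s_i)=e]\,w(g'(s_k))\big].$$
Put $u(g,g')=v(g)+KB(g,g')$. At a profile of plans, agent $i$'s utility is the average over $(k,k')$ of
$$u(g_i,g_k)+L\,H(g_k,g_{k'}).\tag{7}$$
Every plan satisfies
$$v(g)-v(\tau)\le pR+c<2c.\tag{8}$$

*Claim 1: $u(g,\tau)<u(\tau,\tau)$ for every plan $g\ne\tau$.* We have $B(g,\tau)=\sum_{s:\,g(s)=e}\pi(s)W(s)$. If $g^{-1}(e)\ne\{e\}$, this is at most $B(\tau,\tau)-m$. The bet then loses at least $Km=2c$, and (8) gives the claim. If $g^{-1}(e)=\{e\}$, then $g$ is not constant, so it is a working plan with the same bet as $\tau$. Property 1 of Lemma 3 gives $v(g)<v(\tau)$.

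*Claim 2: in a swap-symmetric environment, $u(g,\sigma)<u(\tau,\tau)$ for every $g\in\mathcal G$.* Symmetry gives $B(g,\sigma)=B(g\circ\sigma,\tau)$. If $g^{-1}(e)\ne\{e'\}$, the bet again loses at least $2c$, and (8) applies. The only plan in $\mathcal G$ with $g^{-1}(e)=\{e'\}$ is $\sigma$, and $B(\sigma,\sigma)=B(\tau,\tau)$. The plans $\sigma$ and $\tau$ have the same cost. They also have the same expected fee, because $\pi(e)=\pi(e')$. By (1), $\sigma$ has a strictly smaller expected spot check reward.

*Claim 3: $u(g,g')<u(\tau,\tau)+L\gamma$ for all plans $g,g'$.* This follows from (8), the bound $|B|\le\|w\|_\infty$, and the choice of $L$.

Now take a profile in $\mathcal G^n$ and compare each term (7) with its value at the truthful profile.

- If $g_k=\tau$, the term is no larger, by Claim 1 and Lemma 5. It is strictly smaller if $g_i\ne\tau$.
- If $g_k=\sigma$ and the environment is swap-symmetric, it is strictly smaller, by Claim 2 and Lemma 5.
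- Otherwise Lemma 5 gives $H(g_k,g_{k'})\le H(\tau,\tau)-\gamma$, and the term is strictly smaller by Claim 3.

Thus every profile in $\mathcal G^n$ other than $(\tau,\dots,\tau)$ is strictly worse for every agent.

Finally, fix an irrelevant $\ell$. By drawing all private randomness in advance, we may view a strategy as choosing a random plan for each value of $\ell_i$. The vector $\ell$ and the resulting plans are jointly independent of $(s_1,\dots,s_n,t)$. So expected utilities, also conditional on $\ell_i$, are averages of utilities at profiles of plans. By Claim 1, the truthful profile is an equilibrium. By Lemma 4, in any equilibrium the profile of plans lies in $\mathcal G^n$ with probability one. Averaging the comparison above completes the proof. ∎

## G Proof of Lemma 6

Condition throughout on the value of $\ell_i$. Given $q$, the variables $s_i,s_k,t$ remain independent, with unchanged distributions. Let $\nu$ be the distribution of $s_i$, and put $v_x(q)=\Pr[s_i=x\mid q]-\nu(x)$. All sums below range over the support of $\nu$.

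A shirker can report a random draw from $\nu$. Assumption 1 therefore gives the first inequality in
$$c\le\mathbb E\sum_xv_x(q)\,\mathbb E[y(x,t)\mid q]\le\frac12\,\mathbb E\sum_x|v_x(q)|\le\frac12\Big(d\sum_x\mathbb E[v_x^2]\Big)^{1/2}.$$
The second uses $\sum_xv_x=0$ and $0\le y\le1$. The third is Cauchy–Schwarz. Hence $\sum_x\mathbb E[v_x^2]\ge4c^2/d$.

The best prediction is the posterior of $s_k$. So observing $s_i$ lowers the expected loss by
$$\sum_x\nu(x)\,\big\|\Pr[s_k=\cdot\mid s_i=x]-\nu\big\|^2.$$
Since $\Pr[s_i=s_k=x]=\nu(x)^2+\mathbb E[v_x^2]$, coordinate $x$ of the vector in term $x$ is $\mathbb E[v_x^2]/\nu(x)$. Keeping only that coordinate and applying Cauchy–Schwarz, we find that the reduction is at least
$$\sum_x\frac{\mathbb E[v_x^2]^2}{\nu(x)}\ge\Big(\sum_x\mathbb E[v_x^2]\Big)^2\ge\frac{16c^4}{d^2}.\qquad∎$$

## H Proof of Theorem 4

An agent's grade affects her utility only through $p\,y(r_i,t)+(1-p)p^2\,\mathbf 1[r_i=o]$. Since $y$ is centered, a shirker's unique best grade is $o$. Since $p<\eta$, a worker's unique best grade is $s_i$. Both statements hold whatever the other agents do.

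Suppose that the peers are truthful. Working cannot lower the optimal expected value of the grade terms. By Lemma 6, it raises the optimal expected value of the prediction term by at least $(1-p)K\cdot16c^4/d^2\ge c$. The optimal prediction is the honest one. So the truthful profile is an equilibrium.

Now consider any equilibrium, and let $S(b,r)=\|\delta_o-\delta_r\|^2-\|b-\delta_r\|^2$. Note that $S(b,o)\le0$ for all $b$, and $S(\delta_o,r)=0$ for all $r$. Let $I$ be agent $i$'s information when she reports, and let $\alpha$ be the probability given $I$ that peer $k$ works. Because $\ell$ is irrelevant, whether $k$ works is independent of $s_k$ given $I$. Hence
$$\mathbb E[S(b_i,r_k)\mid I]=\alpha\,\mathbb E[S(b_i,s_k)\mid I]+(1-\alpha)\,S(b_i,o)\le\max_b\mathbb E[S(b,s_k)\mid I],$$
where the inequality uses that the maximum is nonnegative.

Thus agent $i$ would earn at least her equilibrium utility against truthful peers, by keeping her effort and grade choices and predicting optimally. That is at most her truthful utility, since the truthful profile is an equilibrium. ∎

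## I Proof of Theorem 5

Given an agent's information $I$, let $m(r)=\mathbb E[y(r,t)\mid I]\in[0,1]$. Her expected checked reward is
$$m(r_i)+\varepsilon\,m(r_i)^2-\varepsilon\big(\theta_i-m(r_i)\big)^2.$$
It is maximized exactly when $r_i$ maximizes $m$ and $\theta_i=m(r_i)$. These two reports do not enter her unchecked reward, and $p>0$. So every best response chooses them in this way, almost surely. By Assumption 1, a worker then reports $r_i=s_i$.

Suppose that the peers are truthful, and condition on $\ell_i$. Working cannot lower the optimal expected checked reward. By Lemma 6, it raises the optimal expected value of the prediction term by at least $(1-p)K\cdot16c^4/d^2\ge c$. The optimal prediction is the honest one. So the truthful profile is an equilibrium.

Now consider any equilibrium, and let $\lambda_k$ be the probability that agent $k$ shirks. Applying Assumption 1 to her choices of effort and grade gives
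$$\mathbb E[y(r_k,t)]-c(1-\lambda_k)\le\mathbb E[y(s_k,t)]-c.$$
Her self-assessment is honest, and her grade equals $s_k$ whenever she works. Therefore
$$\mathbb E[\theta_k]=\mathbb E[y(r_k,t)]\le\mathbb E[y(s_k,t)]-c\lambda_k,\qquad \Pr[r_k\ne s_k]\le\lambda_k.$$
Under the truthful strategy, her expected self-assessment is $\mathbb E[y(s_k,t)]$.

Fix agent $i$'s strategy and replace every other agent's strategy by the truthful one. The squared distance in (5) lies in $[0,2]$. So, when the chosen peer is $k$, agent $i$'s expected unchecked reward rises by at least
$$Lc\lambda_k-2K\lambda_k\ge0.$$
Her checked reward and her cost are unchanged. Her equilibrium utility is therefore at most the utility of her strategy against truthful peers, which is at most her utility in the truthful equilibrium. ∎
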